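# One More Reading

Claude

*Autonomous unpublished manuscript*

## The Minimax Calibration Law over Adaptive and Interleaved Experiments

### Abstract

A bounded response is observed through a stable unknown gain, degree-$d$ polynomial drift and bounded reading errors, and an exact unit reference is available. *Out-Learn* found the minimax error of a fixed reference block followed by a separate fixed query block. We find the minimax error over all deterministic strategies with a given number of readings, when a strategy may adapt and may change input inside a drift block. The optimum is reached at $d+3$ readings, on any $d+3$ slots. No number of further readings improves it, even with randomization and with the drift removed. When the optimal error is below a quarter of the response range, fixed separate blocks need $2d+4$ readings. In that regime, on consecutive integer slots, one fixed programme reaches the optimal error at the least worst-case cost among deterministic strategies, for all prices of reading, polarity reversal and waiting. Changes of input are unpriced. The proof combines an exactly optimal ratio decoder, valid for every convex set of gains and backgrounds, with an oblique form of Auerbach's lemma. We also count the readings that a fixed programme needs for many responses on a sufficiently long grid, apart from one threshold value. Finally, we show that adaptation can beat every fixed pair of blocks at equal cost, and we bound that advantage.

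**Keywords:** optimal recovery; calibration; experimental design; drift rejection; adaptive measurement.

## 1 The reference belongs inside the measurement

An instrument with unknown gain must be calibrated. If it also drifts, a separate calibration pays for drift rejection twice: once for the reference and once for the sample.

The main theorem of *Out-Learn* [1, Theorem 5.3] analyses that arrangement. Suppose the response satisfies $|s|\le S$, the gain satisfies $g\ge g_0>0$, and the best drift-free contrasts of the two blocks have error bounds $e_c$ and $e_o$. The minimax error is then

$$\mathcal R(e_c,e_o)=\min\left\{S,\ \max\left\{\frac{Se_c+e_o}{g_0+2e_c},\ \frac{e_o}{g_0}\right\}\right\}.\tag{1}$$

This optimizes the decoder for one pair of programmes. Adaptive calibration and interleaving under a shared drift are explicitly left open [1, Section 6.1]. Here we optimize the experiment as well.

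### 1.1 Five readings that can be checked by hand

Take the primary model of [1]: quadratic drift, $S=g_0=1$ and reading errors at most $10^{-3}$. A reading costs $1$, a polarity reversal $2$ and a unit of time $1/10$.

**Table 1.** One mixed block. The last row has $g=3$, $s=1/3$, drift $5-t+2t^2$ and no error.

| Slot | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Input | sample | reference | reference | sample | sample |
| Polarity | + | + | − | + | − |
| Reading | 6 | 9 | 8 | 21 | 32 |

The combinations

$$\hat g=\frac{-y_0+3y_1-3y_2+y_3}{6},\qquad \hat q=\frac{2y_0-3y_1-3y_2+7y_3-3y_4}{12}$$

cancel every quadratic and estimate $g$ and $gs$. In Table 1 they equal $3$ and $1$.

Taken separately they amplify errors by $4/3$ and $3/2$, but their errors cannot be extreme together. The weights of $12(\hat q-\lambda\hat g)$ and $12(\hat q+\lambda\hat g)$ are

$$(2+2\lambda,\ -3-6\lambda,\ 6\lambda-3,\ 7-2\lambda,\ -3),\qquad(2-2\lambda,\ 6\lambda-3,\ -3-6\lambda,\ 7+2\lambda,\ -3).$$

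For $1/2\le\lambda\le1$, both have absolute sum $12(1+\lambda)$. Corollary 3.2 with $\lambda=499/501$ then shows that $500\hat q/(499\hat g+1)$, clipped to $\pm500/501$, has error at most $1/501$.

**Table 2.** The first two rows are programmes of [1, Section 6.2]. They change input once, and the mixed block changes it twice.

| Experiment | Readings | Cost | Worst error |
|---|---|---|---|
| Cheapest pair at tolerance 0.003 | 8 | 13 | 3/1003 |
| Two alternating blocks | 8 | 20.6 | 1/501 |
| Table 1 | 5 | 11.4 | 1/501 |

### 1.2 What is proved, and what it rests on

Table 1 is an instance of a general law. Let $\eta_c,\eta_o>0$ bound the errors of single reference and sample readings. Theorem 5.2 shows that $d+3$ readings achieve $\mathcal R(\eta_c,\eta_o)$, which is the minimax error of an instrument with no drift. It also gives the exact error of deterministic strategies with fewer readings. When $\eta_o<g_0S/2$, it gives their least cost at the optimal error on integer slots.

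The only added capability is changing input within a block. The drift polynomial need only span $d+3$ consecutive slots, one more than the shortest informative block of [1].

Section 3 replaces (1) by a criterion for arbitrary fixed experiments. Section 4 constructs the optimal programme, and Section 5 proves the law. Sections 6 and 7 treat repeated use and limited budgets.

## 2 What a strategy may change

### 2.1 Readings, blocks and worlds

A reading has a slot $t_i$ in a finite grid $\mathcal T\subset[0,\infty)$, an input, and a polarity $\sigma_i\in\{-1,1\}$. Put $(a_i,b_i)=(\sigma_i,0)$ for the reference and $(a_i,b_i)=(0,\sigma_i)$ for the sample. Then

$$y_i=g(a_i+sb_i)+p(t_i)+e_i,\qquad |e_i|\le\eta_i,\qquad g\ge g_0,\qquad |s|\le S.\tag{2}$$

Here $\eta_i$ is $\eta_c$ or $\eta_o$ according to the input, and $g_0,S,\eta_c,\eta_o$ are positive.

Readings are grouped into *blocks*. Within a block the slots increase strictly, and $p$ is one unrestricted polynomial of degree at most $d$. Each new block restarts the clock and has a new polynomial. A block that uses one input only is *unmixed*.

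A *world* specifies $g$, $s$, the polynomials, and an error for every possible reading. The error may depend on the block, slot, input and polarity.

A *strategy* uses the earlier readings to choose the next one, to open a block, or to stop and estimate $s$. It must stop in every world. Its error and cost are suprema over worlds. For a randomized strategy the world is fixed before the seed, and we use expected absolute error. A *fixed programme* chooses all its readings in advance.

For a fixed programme, let $\mathcal V$ be the space of its drift vectors. A *contrast* is a vector $w\perp\mathcal V$, and $\|w\|_\eta=\sum_i\eta_i|w_i|$. By polynomial interpolation, a block of $k$ readings carries a space of contrasts of dimension $\max\{k-d-1,0\}$.

### 2.2 Cost and the error floor

As in [1], a block with $k$ readings, $\nu$ polarity changes and last slot $t$ costs

$$k\,c_{\rm read}+\nu\,c_{\rm switch}+t\,c_{\rm time}.$$

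Prices are nonnegative and block costs add. Changes of input carry no charge.

Write $\tau_*=\mathcal R(\eta_c,\eta_o)$. The first fraction in (1) is a weighted average of $S/2$ and $e_o/g_0$, so there are two regimes. If $\eta_o\ge g_0S/2$, then $\tau_*=\min\{S,\eta_o/g_0\}\ge S/2$. In the *low-noise regime* $\eta_o<g_0S/2$, we have $\tau_*<S/2$ and

$$\lambda_*:=S-2\tau_*=\frac{g_0S-2\eta_o}{g_0+2\eta_c}>0,\qquad \eta_o+\lambda_*\eta_c=g_0\tau_*.\tag{3}$$

## 3 Two contrasts decide what a programme can recover

The next theorem assumes no symmetry, no block structure and no independence between gain and background.

**Theorem 3.1 (Optimal ratio decoder).** *Let $b\in\mathbb R^n$ and let $W\subset(0,\infty)\times\mathbb R^n$ be nonempty and convex. Observe $y=gsb+v$, where $(g,v)\in W$ and $|s|\le S$. Fix $0\le\tau<S$ and put $m=S-\tau$. Some decoder has worst error at most $\tau$ if and only if there are $w_\pm\in\mathbb R^n$ and $c_\pm\in\mathbb R$ with*

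$$w_\pm^Tb=1,\qquad |w_\pm^Tv\pm mg-c_\pm|\le\tau g\quad\text{for all }(g,v)\in W.\tag{4}$$

*In that case, with $L_\pm=w_\pm^Ty-c_\pm$, one such decoder is*

$$D(y)=\begin{cases}m,&L_+\ge0,\\-m,&L_+<0,\ L_-\le0,\\ m\,\dfrac{L_-+L_+}{L_--L_+},&L_+<0<L_-.\end{cases}\tag{5}$$

*Proof.* Condition (4) gives $|L_\pm-g(s\mp m)|\le\tau g$. If $L_+\ge0$, then $m-\tau\le s\le S=m+\tau$. The case $L_-\le0$ is symmetric. Otherwise put $\alpha=L_-/(L_--L_+)\in(0,1)$, so that $\alpha L_++(1-\alpha)L_-=0$. Averaging the two inequalities with these weights gives $|s-(2\alpha-1)m|\le\tau$, and $(2\alpha-1)m=D(y)$.

Conversely, suppose error $\tau$ is achievable. Two worlds with equal data then have responses at most $2\tau$ apart. In particular $b\ne0$. Choose $\ell$ with $\ell^Tb=1$ and put $\pi v=v-(\ell^Tv)b$. On the convex set $X=\{\pi v:(g,v)\in W\}$ define

$$f(x)=\inf\{gS+\ell^Tv\},\qquad h(x)=\sup\{g(S-2\tau)+\ell^Tv\},$$

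both over $(g,v)\in W$ with $\pi v=x$. Then $f$ is convex and $h$ is concave.

We claim that $h\le f$. If not, $W$ contains points $(g_1,v_1)$ and $(g_2,v_1+\delta b)$ with $g_1S<g_2(S-2\tau)+\delta$. Choose $s'\in(-S,S-2\tau)$ with $g_1S<g_2s'+\delta$, and put $g_\theta=(1-\theta)g_1+\theta g_2$. The function $g_\theta s'+\theta\delta-g_1S$ is negative at $\theta=0$ and positive at $\theta=1$. At its zero, response $s'$ with $(g_\theta,v_1+\theta\delta b)\in W$ gives the same data as response $S$ with $(g_1,v_1)$. This contradicts $S-s'>2\tau$.

Hence $-\infty<h\le f<\infty$ on $X$. Between a finite concave function and a larger finite convex function on a nonempty convex subset of $\mathbb R^n$ lies an affine function. This is the sandwich form of Fenchel's duality theorem [2, Theorem 31.1]. Write that function as $c_+-u^Tx$, and define $w_+$ by $w_+^Tv=\ell^Tv+u^T\pi v$. Then $w_+^Tb=1$ and

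$$g(S-2\tau)+w_+^Tv\ \le\ c_+\ \le\ gS+w_+^Tv\qquad\text{on }W,$$

which is the upper-sign case of (4). For the lower sign, repeat the argument with $(-b,-s)$ in place of $(b,s)$ and negate the resulting vector and constant. $\square$

The minimax error is always attained, by the midpoint of the feasible responses. So whenever it is below $S$, a decoder of the form (5) is exactly optimal.

**Corollary 3.2 (Exact law for every fixed programme).** *In model (2), with arbitrary fixed vectors $a,b$ and any drift space $\mathcal V$, error $\tau<S$ is achievable if and only if there are contrasts $w_\pm$ with*

$$w_\pm^Tb=1,\qquad S-2\tau\le\mp w_\pm^Ta\le S,\qquad\|w_\pm\|_\eta\le g_0\tau.\tag{6}$$

*Suppose also that $\mp w_\pm^Ta=\lambda:=S-2\tau>0$, and define $\hat q,\hat g$ by $w_\pm^Ty=\hat q\mp\lambda\hat g$. Then one decoder with error at most $\tau$ is $(S-\tau)\hat q/(\lambda\hat g+g_0\tau)$, clipped to $\pm(S-\tau)$.*

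*Proof.* Apply Theorem 3.1 with $v=ga+p+e$. Since $p\in\mathcal V$ is unrestricted, (4) forces $w_\pm\perp\mathcal V$. With $\delta_\pm=w_\pm^Ta\pm m$, it then reads

$$|g\delta_\pm-c_\pm|+\|w_\pm\|_\eta\le\tau g\qquad(g\ge g_0).$$

Letting $g\to\infty$ gives $|\delta_\pm|\le\tau$, and $g=g_0$ gives $\|w_\pm\|_\eta\le g_0\tau$. These conditions are (6). They also suffice, with $c_\pm=g_0\delta_\pm$.

In the special case, $L_\pm=\hat q\mp(\lambda\hat g+g_0\tau)$. On admissible data $L_--L_+\ge2g\lambda>0$, so (5) is the stated clipped ratio. $\square$

Suppose all blocks are unmixed. Let $e_c$ and $e_o$ be the least norms of contrasts with $w^Ta=1$ and $w^Tb=1$, respectively, or $\infty$ if there is none. Each finite minimum is attained within one block, and (6) becomes

$$e_o+\max\{S-2\tau,0\}\,e_c\le g_0\tau,\tag{7}$$

with $0\cdot\infty=0$. This recovers (1). It also shows that an unmixed fixed programme needs $2d+4$ readings for any error below $S/2$.

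## 4 Construct a programme that amplifies no error

Call contrasts $w_\pm$ a *balanced pair at level $\lambda>0$* if

$$w_\pm^Tb=1,\qquad w_\pm^Ta=\mp\lambda,\qquad \sum_{\rm sample}|w_{\pm,i}|=1,\qquad\sum_{\rm reference}|w_{\pm,i}|=\lambda.\tag{8}$$

Given the first two equations, the last two say that $w_{\pm,i}b_i\ge0$ and $\mp w_{\pm,i}a_i\ge0$ for all $i$. By (3) and Corollary 3.2, a balanced pair at level $\lambda_*$ achieves error $\tau_*$.

The difficulty is that one discrete assignment of inputs and polarities must balance both contrasts exactly, at a prescribed real level.

### 4.1 An oblique Auerbach pair

**Lemma 4.1.** *Let $Z\subset\mathbb R^2$ be a convex polygon with nonempty interior, symmetric about the origin, and let $-1<\kappa<1$. There are vertices $z_\pm$ and linear functionals $\phi_\pm$ such that*

$$\max_Z\phi_\pm=\phi_\pm(z_\pm)=1,\qquad\phi_+(z_-)=\phi_-(z_+)=\kappa.$$

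*Proof.* Write $[x,x']$ for the determinant. Parametrize the boundary counterclockwise by a periodic map $z(\alpha)$, affine on each edge, with $[z,\dot z]=1$. Symmetry gives $L>0$ with $z(\alpha+L)=-z(\alpha)$, where $2L$ is one full turn. Let $\dot z_l,\dot z_r$ be the left and right derivatives. The functionals $[\,\cdot\,,\dot z_l(\alpha)]$ and $[\,\cdot\,,\dot z_r(\alpha)]$ each equal $1$ along an edge through $z(\alpha)$. They are therefore at most $1$ on $Z$.

By periodicity, the function

$$F(\alpha,\beta)=[z(\alpha),z(\beta)]-\kappa(\beta-\alpha)$$

attains its maximum on the strip $0\le\beta-\alpha\le L$. Its right $\beta$-derivative at $\beta=\alpha$ is $1-\kappa>0$. Its left $\beta$-derivative at $\beta=\alpha+L$ is $-1-\kappa<0$. So every maximizer is interior to the strip.

For fixed $\alpha$, the function $F(\alpha,\cdot)$ is piecewise affine, with breaks only at vertices. Since the boundary of the strip contains no maximizer, we may move $\beta$ to a vertex without losing maximality. We may then move $\alpha$ in the same way.

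Put $z_+=z(\alpha)$ and $z_-=z(\beta)$. The one-sided conditions for a maximum are

$$[z_+,\dot z_l(\beta)]\ge\kappa\ge[z_+,\dot z_r(\beta)],\qquad[z_-,\dot z_l(\alpha)]\le\kappa\le[z_-,\dot z_r(\alpha)].$$

Thus a convex combination $\phi_-$ of the two supporting functionals at $z_-$ takes the value $\kappa$ at $z_+$. The second pair of inequalities gives $\phi_+$. $\square$

### 4.2 From two vertices to an executable schedule

**Theorem 4.2 (Balanced programmes exist on any slots).** *Let $\mathcal V\subset\mathbb R^n$ have codimension at least two, and let $\lambda>0$. Inputs and polarities can be assigned to the $n$ readings so that they carry a balanced pair at level $\lambda$.*

*For degree-$d$ drift on $n=d+3$ distinct slots, the assignment can be chosen with $d+1$ polarity changes and at most two changes of input.*

*Proof.* Choose a $2\times n$ matrix $C$ of rank two whose rows are orthogonal to $\mathcal V$. Apply Lemma 4.1 to

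$$Z=C[-1,1]^n,\qquad\kappa=\frac{1-\lambda}{1+\lambda}.$$

Each vertex of $Z$ is the image of a vertex of the cube, so $z_\pm=C\epsilon_\pm$ with $\epsilon_\pm\in\{-1,1\}^n$. Set

$$b=\frac{\epsilon_++\epsilon_-}2,\qquad a=\frac{\epsilon_--\epsilon_+}2,\qquad w_\pm=(1+\lambda)C^T\phi_\pm.$$

In each coordinate, one of $a_i,b_i$ is zero and the other is $\pm1$. This is a legal assignment, with polarity vector $a+b=\epsilon_-$.

The vectors $w_\pm$ are contrasts. They satisfy $w_\pm^T\epsilon_\pm=1+\lambda$ and $w_\pm^T\epsilon_\mp=1-\lambda$, so $w_\pm^Tb=1$ and $w_\pm^Ta=\mp\lambda$. Their absolute weights therefore sum to at least $1$ on the sample and at least $\lambda$ on the reference. But

$$\|w_\pm\|_1=(1+\lambda)\max_Z\phi_\pm=1+\lambda.$$

Both bounds are equalities, which proves (8).

For polynomial drift, use the barycentric weights $v_i=1/\prod_{k\ne i}(t_i-t_k)$ [3]. They alternate in sign and annihilate polynomials of degree at most $n-2=d+1$. So $C$ may have columns $v_i(1,t_i)^T$.

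A vertex of $Z$ is exposed by a functional that vanishes on no column. Its sign vector is thus $\operatorname{sgn}\big(v_i(\alpha+\beta t_i)\big)$ for some $\alpha,\beta$, and it alternates across all gaps between consecutive slots except possibly one. Hence the product $\epsilon_{+,i}\epsilon_{-,i}$, which determines the input, changes sign at most twice.

Finally, $\epsilon_+\ne\pm\epsilon_-$ because $|\kappa|<1$. One of the two vectors therefore has an exceptional gap. The lemma is symmetric in its labels, so we may call that vector $\epsilon_-$. It has $d+1$ sign changes. $\square$

For polynomial drift the polygon has $2(d+3)$ vertices. Maximizing $F$ over pairs of them constructs the programme in $O(d^2)$ arithmetic operations and comparisons.

## 5 The law over all experiments

Call a reading *surplus* if at least $d+1$ readings precede it in its block. A suitable drift gives the other readings any prescribed values, whatever $g$ and $s$ are. A run without a surplus reading therefore forces error $S$.

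**Lemma 5.1 (A second surplus reading can be forced).** *Let a deterministic strategy have error below $S/2$. Suppose that, after a history with no surplus reading, it requests one. Then some world produces that history and leads to a second surplus reading.*

*Proof.* Let $w\ne0$ be the contrast on the $d+2$ readings of the current block, including the requested one. Put $\alpha=w^Ta$ and $\beta=w^Tb$, and choose $\epsilon=\pm1$ with $\epsilon\alpha\beta\ge0$. Take $g=g_0$, $s=\epsilon S$, zero errors, and drifts that reproduce the history.

Suppose the resulting run has no other surplus reading. The drift space of the current block is $w^\perp$, and every other block can be interpolated. So the transcript is consistent with gain $g$ and response $\epsilon s'$ whenever

$$g(|\alpha|+|\beta|s')=g_0(|\alpha|+|\beta|S).$$

This has a solution $g\ge g_0$ for every $s'\in(0,S]$. The error is then at least $S/2$, a contradiction. $\square$

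**Theorem 5.2 (Minimax law for adaptive, interleaved calibration).** *In the model of Section 2, let $\mathcal T$ have at least $d+3$ slots.*

*(a) The least error of a deterministic strategy that takes at most $n$ readings is*

$$R_n=\begin{cases}S,&n\le d+1,\\ \min\{S,\max\{S/2,\ \eta_o/g_0\}\},&n=d+2,\\ \mathcal R(\eta_c,\eta_o),&n\ge d+3.\end{cases}\tag{9}$$

*Fixed programmes attain these values, on any prescribed slots.*

*(b) No strategy, deterministic or randomized, has error below $\tau_*=\mathcal R(\eta_c,\eta_o)$. This holds for any number of readings, even if the drift is known to be zero.*

*(c) In the low-noise regime, on a grid $\{0,\dots,T\}$ with $T\ge d+2$, the least cost of a deterministic strategy with error $\tau_*$ is*

$$(d+3)\,c_{\rm read}+(d+1)\,c_{\rm switch}+(d+2)\,c_{\rm time}.\tag{10}$$

*One fixed programme attains it for all nonnegative prices.*

*(d) In the low-noise regime, if the polynomials are replaced by any known $r$-dimensional space of functions, then any $r+2$ slots carry a fixed programme with error $\tau_*$.*

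*Proof.* **The floor.** We use the two-world construction of [1, Theorem 5.3] at the level of single readings, with zero drift. In the low-noise regime take

$$(g,s)=(g_0,S),\quad e_i=\eta_ca_i-\eta_ob_i,\qquad\text{and}\qquad(g,s)=(g_0+2\eta_c,\lambda_*),\quad e_i=-\eta_ca_i+\eta_ob_i.$$

By (3), both worlds answer every possible request with $(g_0+\eta_c)a_i+(g_0S-\eta_o)b_i$. In the other regime take $g=g_0$, $s=\pm\tau_*$ and $e_i=\mp g_0\tau_*b_i$, which again give identical answers.

In each case the responses differ by $2\tau_*$, and the estimate has the same distribution in both worlds. The two expected errors sum to at least $2\tau_*$. This proves (b).

**Attainment.** In the low-noise regime, Theorem 4.2 gives a balanced pair at level $\lambda_*$. By (3), $\|w_\pm\|_\eta=g_0\tau_*$, so Corollary 3.2 gives error $\tau_*$. This proves (d) and the last case of (9) in that regime. On slots $0,\dots,d+2$, the programme costs (10).

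Next take $d+2$ sample readings with alternating polarity. Their normalized barycentric contrast has $w^Tb=1$, $w^Ta=0$ and $\|w\|_1=1$. With $w_+=w_-=w$, condition (6) holds for every $\tau\in[S/2,S)$ with $\eta_o\le g_0\tau$. The constant estimate $0$ has error $S$. This gives the middle value of (9) as an upper bound. Outside the low-noise regime that value equals $\tau_*$, so (b) settles all $n\ge d+2$ there.

**Too few readings.** With $n\le d+1$ there is no surplus reading, so $R_n=S$. By Lemma 5.1, a strategy with error below $S/2$ has a run with two surplus readings, and hence at least $d+3$ readings. So $R_{d+2}\ge S/2$, which completes (a).

**Least cost.** Let a deterministic strategy have error $\tau_*<S/2$. Answer its requests with

$$y_i=(g_0+\eta_c)a_i-(g_0S-\eta_o)b_i.$$

With zero drift, this transcript is consistent with $(g,s)=(g_0,-S)$ and $e_i=\eta_i\sigma_i$. It is also consistent with $(g,s)=(g_0+2\eta_c,-\lambda_*)$ and $e_i=-\eta_i\sigma_i$.

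Suppose every block of the run has at most $d$ polarity changes. Placing a root in each gap where the polarity changes and rescaling, we obtain in each block a polynomial $p$ of degree at most $d$ with $\sigma_ip(t_i)\ge1$. Modify the second world by increasing $gs$ by $\delta>0$, keeping $g$, and using drift $-\delta p$. The same transcript now requires errors with

$$\sigma_ie_i=-\eta_i+\delta\big(\sigma_ip(t_i)-|b_i|\big).$$

These are admissible for small $\delta$. The new response exceeds $-\lambda_*$, so it is more than $2\tau_*$ away from $-S$. This is a contradiction.

Some block therefore has at least $d+1$ polarity changes, and hence a surplus reading. If that is the only surplus reading of the run, it is the last reading of its block. Apply Lemma 5.1 to the history just before it. The new run retains all $d+2$ requests of that block.

In either case, some run has at least $d+1$ polarity changes and two surplus readings. It contains one block of at least $d+3$ readings, or two blocks of at least $d+2$ readings each. So it takes at least $d+3$ readings, and the last slots of its blocks sum to at least $d+2$. Its cost is at least (10). $\square$

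Compare (10) with one alternating block for a known gain. Calibration adds one reading and one time step, and no polarity reversal. Two separate blocks at error $\tau_*$ pay for the alternating block twice.

## 6 Let many uses share one drift

Now let there be $N$ responses $s_1,\dots,s_N\in[-S,S]$ with a common gain. Each sample reading selects one of them. The separate-block design of [1] takes $(N+1)(d+2)$ readings.

**Theorem 6.1 (Exact reading count for repeated use).** *Assume the low-noise regime and $\lambda_*\ne1$. On a grid $\{0,\dots,T\}$ with $T$ sufficiently large in terms of $d,N,\lambda_*$, the least number of readings in a fixed programme that recovers every $s_j$ within $\tau_*$ is*

$$2N+d+1\quad\text{if }\lambda_*<1,\qquad\qquad N+d+2\quad\text{if }\lambda_*>1.$$

*The lower bounds hold on every grid.*

*Proof.* Write $\lambda=\lambda_*$.

**Lower bound.** Fix $j$ and set the other responses to zero, so that their readings have $a_i=b_i=0$. Corollary 3.2 gives contrasts with

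$$g_0\tau_*\ge\|w_\pm\|_\eta\ge\eta_o|w_\pm^Tb|+\eta_c|w_\pm^Ta|\ge\eta_o+\lambda\eta_c=g_0\tau_*.$$

Equality holds throughout. So $w_\pm$ vanish on the other samples and satisfy (8). They are linearly independent, so the reference and sample $j$ together have at least $d+3$ readings.

Every sample must be read, which gives $N+d+2$. The weights of a contrast sum to zero, so a sample read only once forces $1\le\lambda$. If $\lambda<1$, every sample is therefore read twice, which gives $d+3+2(N-1)$.

**Stability of a balanced pair.** Consider $d+3$ readings at real times, of which at least $d+1$ are distinct. Suppose they carry a balanced pair with no zero weight. Let $V$ be their Vandermonde matrix of degree $d$.

The square matrix $[a\ b\ V]$ is invertible. Indeed, applying $w_\pm$ to $\alpha a+\beta b+V\theta=0$ gives $\beta\mp\lambda\alpha=0$. Thus $\alpha=\beta=0$, and then $\theta=0$.

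The solutions of $w_\pm^T[a\ b\ V]=(\mp\lambda,1,0,\dots,0)$ therefore depend continuously on the times. They keep their signs under small changes, and so remain balanced. We now construct such a configuration with all its sample readings at time $0$.

**The case $\lambda<1$.** Read the reference at times $1,\dots,d+1$. Let $\ell_k\ne0$ be the values at $0$ of the corresponding Lagrange polynomials, and use polarities $\operatorname{sgn}\ell_k$. Since $\sum\ell_k=1$, we have $\rho:=\lambda/\sum|\ell_k|<1$.

Read the sample at time $0$ once with each polarity. Give $w_\pm$ the weights $\mp\rho\ell_k$ on the reference, $(1\pm\rho)/2$ on the positive sample reading and $-(1\mp\rho)/2$ on the negative one. These weights annihilate the drift, satisfy (8) and are nonzero.

**The case $\lambda>1$.** Read the sample once at time $0$, with positive polarity. Read the reference at $-1,1,M,2M,\dots,dM$, for an integer $M\ge2$. Let $v_i$ be the barycentric weights of all $d+3$ times, and $v_*$ the weight of time $0$. For $0<|\xi|\le1$,

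$$w_i(\xi)=\frac{v_i(t_i-\xi)}{-v_*\xi}$$

is a contrast with sample weight $1$. Its total absolute reference weight $\mu(\xi)$ is continuous and tends to infinity as $\xi\to0$.

At $\xi=\pm1$ the weight at time $\pm1$ vanishes. The remaining reference weights are the negatives of the Lagrange values at $0$ for the nodes $\mp1,M,\dots,dM$. As $M\to\infty$, the first Lagrange value tends to $1$ and the others are $O(1/M)$. So $\mu(\pm1)<\lambda$ for large $M$.

Choose $\xi_+\in(0,1)$ and $\xi_-\in(-1,0)$ with $\mu(\xi_\pm)=\lambda$. At each reference time, $w_i(\xi_+)$ and $w_i(\xi_-)$ are nonzero and have opposite signs. With reference polarities $\operatorname{sgn}w_i(\xi_-)$, the two contrasts form a balanced pair.

**Assembly.** Keep the reference readings. Give each sample its own copy of the one or two sample readings, at distinct rational times near $0$. By stability, each sample has a balanced pair supported on its own readings and the reference. An increasing affine change of time moves all readings to nonnegative integer slots and preserves the drift space. Corollary 3.2 finishes the proof. $\square$

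Each further use costs one or two readings, whatever the degree. This saving needs one polynomial to describe a possibly long block, which is a stronger physical assumption than Theorem 5.2 makes.

## 7 Adaptation can help on a limited budget

For a known gain, deterministic adaptation never lowers the worst acquisition cost [1, Theorem 4.2]. Theorem 5.2(c) gives the same conclusion for an unknown gain at error $\tau_*$, when blocks may be mixed. For unmixed blocks and larger tolerances, the conclusion can fail.

### 7.1 A calibration that should sometimes be extended

**Proposition 7.1.** *Let $d=1$, $\mathcal T=\{0,2,3,5\}$, $\eta_c=\eta_o=1$, $g_0=5$ and $S=2$, with the prices of Section 1.1. An adaptive strategy with one reference block and one sample block has error at most $33/68<1/2$ and cost at most $13.8$. Every unmixed fixed programme with error below $1/2$ costs at least $14.6$.*

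*Proof.* For a fixed programme, (7) shows that error below $1/2$ requires $e_c+e_o<5/2$. Both terms are at least $1$, so both must be below $3/2$.

Consider a block with at most one polarity change. Up to sign and the reflection $t\mapsto5-t$, its polarities form a subvector of $(+,+,-,-)$ or $(+,-,-,-)$, or are constant. The lines $(5-2t)/3$ and $(2-2t)/5$ approximate these two patterns within $2/3$, and constants are matched exactly. So any contrast with $w^T\sigma=1$ has $\|w\|_1\ge3/2$. Each input therefore needs a block with two polarity changes, and each such block costs at least $7.3$.

For the adaptive strategy we use [1, Theorem 5.2]. It states that if $g\in[\underline g,\overline g]$ and $gs$ is observed within $e\le\underline gS/2$, the minimax error is $[S(\overline g-\underline g)+2e]/(2\overline g)$. For $S=2$ this is $1-(\underline g-e)/\overline g$. It suffices to show that $(\underline g-e)/\overline g\ge35/68$.

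Read the reference at $0,2,3$ with polarities $+,+,-$. Then $c_1=(-y_0+3y_2-2y_3)/4$ is within $3/2$ of $g$, where subscripts now denote slots.

If $c_1\notin[25/4,27/4]$, read the sample at $0,2,3$ with alternating polarity, so that $e=1$. The total cost is $12.6$. For $c_1<25/4$, the interval $[5,31/4]$ gives the ratio $16/31$. For $c_1>27/4$, the interval $[c_1-3/2,c_1+3/2]$ gives at least $17/33$. Both exceed $35/68$.

Otherwise, first add a positive reference reading at slot $5$. Then read the sample at $0,2,3$ with polarities $+,+,-$, so that $e=3/2$. The total cost is $13.8$. Both

$$c_2=\frac{2y_0-5y_3+3y_5}{10},\qquad c_3=\frac{2y_2-3y_3+y_5}{6}$$

are within $1$ of $g$, and $9c_3=4c_1+5c_2$. Take $\underline g=\max\{5,c_3-1\}$ and $\overline g=c_2+1$. Since $4c_1\ge25$, we get $5\overline g\le9\underline g-11$. Therefore

$$\frac{\underline g-3/2}{\overline g}\ge\frac{5(\underline g-3/2)}{9\underline g-11}\ge\frac{35}{68},$$

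because the middle expression increases for $\underline g\ge5$. $\square$

### 7.2 The advantage is limited

**Theorem 7.2 (Fixed programmes nearly replace any strategy).** *Let $0<\tau<S/2$. Suppose a deterministic strategy has cost at most $B$ and error below*

$$\tau\,\frac{S-2\tau}{S-\tau}.$$

*Then a fixed programme of cost at most $2B$ has error at most $\tau$. If the strategy uses only unmixed blocks, a fixed pair of one reference block and one sample block does so at cost at most $B$.*

*Proof.* Put $\lambda=S-2\tau$ and $\bar g=g_0+g_0\tau/\lambda$. Run the strategy without drift or error in the two worlds with gain $\bar g$ and $gs=\pm g_0S$. Let $P_\pm$ be the resulting programmes.

For a programme $P$, let $Z(P)$ be the set of $(u,z)\in\mathbb R^2$ for which $ua+zb$ is the sum of a drift vector and an admissible error vector. It is convex and symmetric. Let $\Delta=\{(u,z):|z|+\lambda|u|\le g_0\tau\}$.

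Suppose $(-u,z)\in Z(P_+)$ with $u,z\ge0$ and $z+\lambda u=g_0\tau$. The first transcript is then consistent with

$$(g,gs)=(\bar g+u,\ g_0S-z)\qquad\text{and}\qquad(g,gs)=(\bar g-u,\ g_0S+z).$$

Both gains are at least $g_0$. The responses are $\lambda$ and $\lambda+2g_0\tau/(\bar g-u)\le S$. Half their difference is at least $g_0\tau/\bar g=\tau\lambda/(S-\tau)$, contrary to the hypothesis. The mirror argument excludes $(u,z)$ from $Z(P_-)$.

By symmetry, $Z(P_+)\cap Z(P_-)$ misses the boundary of $\Delta$. Being convex and containing $0$, it lies in $\Delta$. It equals $Z(P)$ for the programme $P$ that runs $P_+$ and then $P_-$ in new blocks.

Now let two worlds give equal data under $P$, with $g_1\le g_2$. Then $(u,z)=\frac12(g_2-g_1,\ g_2s_2-g_1s_1)$ lies in $Z(P)$, and

$$2z=g_1(s_2-s_1)+2us_2.$$

If $s_2-s_1>2\tau$, then $s_2>-\lambda$, so $z+\lambda u>g_0\tau$. This contradicts $Z(P)\subset\Delta$. The case $s_1-s_2>2\tau$ is symmetric. The midpoint of the feasible responses thus has error at most $\tau$.

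An unmixed block restricts only $u$ or only $z$. In that case $Z(P_+)$ is a product of two symmetric intervals, so it already lies in $\Delta$. Each interval is determined by one block. Keep those two blocks and discard the rest. $\square$

In the primary model of [1], where $\tau\approx0.003$, adaptation with unmixed blocks can improve the error by at most about $0.3\%$ at equal cost.

## 8 Closest prior work and the extent of the advance

**The two-block law.** The model, the cost function, formula (1), the conditional radius used in Proposition 7.1 and the two-world witness come from [1]. Part (b) of Theorem 5.2 is a direct adaptation of that witness. The advance is that the floor is attained with $d+3$ readings on any slots, with matching reading and cost bounds against adaptive strategies.

**Designs that cancel drift.** Interleaving standards with unknowns is established metrology [4], and filters for polynomial drift in alternating data are analysed in [5]. We claim neither idea. Theorem 4.2 shows that an interleaving can always be chosen for which drift rejection adds no worst-case error to the calibrated ratio.

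**Optimal recovery.** Smolyak's theorem gives linear optimal estimators for linear functionals on symmetric convex sets [6]. Sukharev's gives affine ones on convex sets [7], and bounded observation errors are treated in [8]. Foucart obtains exactly optimal estimators for suprema, and mixed suprema and infima, of linear functionals [9]. Juditsky and Nemirovski obtain near-optimal estimates of linear-fractional functionals from random observations, by testing thresholds [10]. Theorem 3.1 uses separation, as these works do. Its additional content is that, under an unknown gain, two thresholds suffice and interpolating between them is exactly optimal.

**Planar geometry.** The case $\kappa=0$ of Lemma 4.1 is Auerbach's lemma in the plane, classically proved by maximizing a determinant [11]. Our function $F$ adds a sector-area term. The determinant alone is also the generating function of symplectic billiards [12]. The number $\phi_+(z_-)$ is a normed-plane cosine, which among smooth planes is symmetric for all pairs only in the Euclidean case [13]. The lemma needs just one symmetric pair at each prescribed value.

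**Adaptation.** Following a strategy along one central transcript is the classical method of Bakhvalov [6] and of Gal and Micchelli [14]. Recent bounds for nonsymmetric convex sets concern linear solution operators [15]. Here the target is a ratio, and Theorem 7.2 uses two transcripts, one near each end of the response range.

## 9 What is settled and what remains

For deterministic strategies under a reading budget, (9) is the complete answer. At the optimal error in the low-noise regime, (10) is the complete answer for the stated cost on integer slots.

Four questions remain open here:

- the exact adaptive cost at tolerances above $\tau_*$, including whether the factor two in Theorem 7.2 is needed;
- the randomized error with $d+2$ readings;
- adaptive strategies for $N>1$ responses, and the threshold case $\lambda_*=1$;
- the least cost when changes of input are priced.

The results are mathematical, and the examples are exact rational calculations. An apparatus would have to supply a stable gain, a true unit reference and the assumed drift class. It would also have to keep the same drift across a change of input, with any switching transient inside the error bound.

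## A Register of claims

| Claim | Proof | Restriction |
|---|---|---|
| A ratio decoder is exactly optimal | Theorem 3.1 | Fixed experiment; convex set of gains and backgrounds |
| Exact error for every reading budget | Theorem 5.2(a) | Deterministic; mixed blocks allowed |
| No strategy beats $\tau_*$ | Theorem 5.2(b) | Errors may depend on input and polarity |
| Least cost at error $\tau_*$ | Theorem 5.2(c) | Deterministic; low noise; integer slots; input changes unpriced |
| Exact count for $N$ responses | Theorem 6.1 | Fixed programmes; low noise; long grid; $\lambda_*\ne1$ |
| Adaptation helps, within a bound | Proposition 7.1, Theorem 7.2 | Deterministic; unmixed blocks for the equal-cost statements |
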